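# Sharp bounds on the gain from backward scanning in Metropolis-improved particle smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubarry and Douc repair a degenerate particle smoother with single-site Metropolis updates whose proposals depend only on the neighbouring states. They scan backward, rather than at random, so as to carry diversity towards early times. We bound what this choice can achieve, for every hidden Markov model and all such proposals. If a path has $n\ge2$ components and one random update has spectral gap $\gamma/n$, then all deterministic orders have the same $L^2$ spectral radius $\beta$, and
$$(1-\gamma)^2\le\beta\le(1-\gamma/n)^n .$$
Both bounds are sharp. In asymptotic rate, a deterministic scan is therefore never slower than the uniform random scan, and at most $2+O(\gamma)$ times faster when $\gamma$ is small. The upper bound follows from an arithmetic–geometric mean inequality for positive operators whose non-commutation graph is a forest. We also show that, in a population branching off one exact smoothing path, $k$ backward passes carry diversity over a distance of order at most $\sqrt k$. The bound is explicit, and a Gaussian random walk attains it up to a polynomial factor.

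## 1. Introduction

Consider a hidden Markov model (HMM) with state space $\mathbb X$, initial density $\chi$, transition density $m$ and observation density $g$. Given observations $y_{0:T}$, where $T\ge1$, the joint smoothing distribution $\Pi$ has density proportional to
$$\chi(x_0)g(x_0,y_0)\prod_{t=1}^T m(x_{t-1},x_t)g(x_t,y_t).$$
The Filter-Smoother of Kitagawa (1996) approximates $\Pi$ by the $N$ ancestral paths of a particle filter. These paths are diverse near time $T$, but they have few distinct ancestors at early times.

Dubarry and Douc (2011) start an independent Metropolis-within-Gibbs chain from each path. Under geometric ergodicity, they prove that a number of passes proportional to $\ln N$ restores the central limit theorem of independent sampling. Each pass runs from $T$ down to $0$. They prefer this order to a random scan because it should spread the diversity of the late components to the early ones. Their theorem makes no use of the order, which leaves two questions. How much is gained over a random scan, and could there be a loss? How far does a backward pass carry diversity?

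For general targets, neither type of scan dominates the other, and they can differ by a power of the dimension (He et al., 2016; Gaitonde and Mossel, 2024). Exact comparisons of rates are known for Gaussian targets (Roberts and Sahu, 1997) and for Gibbs samplers with two components (Qin and Jones, 2022). Andrieu (2016) compares asymptotic variances for two kernels. For many locally interacting components, Blanca and Rafid (2026) derive entropy contraction of systematic scans from approximate tensorization. The closest spectral result that we know is the detectability lemma of Anshu et al. (2016). For the odd–even Gibbs sampler on a path, it gives $\beta\le(1+\gamma/4)^{-1}$ in the notation of the abstract. This still allows the deterministic scan to be about four times slower than the random one.

We prove that, for an HMM and the updates of Dubarry and Douc, there is never any loss in the $L^2$ rate. We also find the largest possible gain. No mixing, monotonicity or Gaussian assumption is needed. The main tool is an operator inequality whose two-factor case goes back to Bhatia and Kittaneh (1990). For arbitrary positive matrices the inequality fails. Even the version averaged over orders, conjectured by Recht and Ré (2012), is false (Lai and Lim, 2020). We show that it holds for every order when the non-commuting pairs form a forest. To our knowledge this is new.

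For the second question we prove a Gaussian-type bound with universal constants. It is in the spirit of the bound of Carne (1985) for reversible chains, and of the relation between gap and correlation length of Gosset and Huang (2016). Those arguments use a finite propagation range, whereas one backward pass can reach across the whole horizon. We adapt the exponential weights of Davies (1987) by letting them change during the pass.

Section 2 describes the scans and the error criterion. Section 3 states the results, and Section 4 gives the models which show that they are sharp. The longer proofs are in the Appendix.

## 2. Orders of an improvement pass

Put $n=T+1$ and suppose that $\Pi$ is not a point mass. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Pi)$, and $L^2_0$ for the subspace of centred functions. Unless stated otherwise, operator norms and spectral radii $r(\cdot)$ refer to $L^2_0$. An operator is *positive* if it is self-adjoint and positive semidefinite.

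Let $P_t$ be the Markov kernel that updates component $t$. We use one assumption.

**(A1)** For each $t$:

1. $P_t$ changes only $x_t$, and the law of the new value depends only on $(x_{t-1},x_t,x_{t+1})$, with missing neighbours omitted;
2. $P_t$ is $\Pi$-reversible and is a positive operator on $L^2(\Pi)$.

In Algorithm 1 of Dubarry and Douc (2011), a candidate is drawn from a density $r_t(x_{t-1},x_{t+1};\cdot)$ and accepted with the Metropolis–Hastings probability. The Gibbs sampler is a special case. Given the neighbours, such an update is an independence sampler. The following fact is therefore essentially known (Liu, 1996; Rudolf and Ullrich, 2013).

**Proposition 1.** *These updates satisfy (A1), whatever the model, the observations and the densities $r_t$.*

*Proof.* See Appendix A. □

Under (A1), we have $0\le P_t\le I$, and $P_sP_t=P_tP_s$ whenever $|s-t|\ge2$. For a permutation $\sigma$ of $\{0,\dots,T\}$, a deterministic pass has kernel $Q_\sigma=P_{\sigma(0)}\cdots P_{\sigma(T)}$. The backward and odd–even passes are
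$$Q=P_TP_{T-1}\cdots P_0,\qquad Q_{\rm oe}=GG',\qquad\text{where}\quad G=\prod_{t\text{ odd}}P_t,\quad G'=\prod_{t\text{ even}}P_t .$$
A random pass makes $n$ updates at independent uniform sites. Define
$$H=\sum_{t=0}^T(I-P_t),\qquad \gamma=\inf\{\langle f,Hf\rangle: f\in L^2_0,\ \|f\|=1\}.$$
Testing with a function of one coordinate shows that $\gamma\le1$. The random pass has kernel $R=(I-H/n)^n$. Since $I-H/n$ is positive,
$$\|R^k\|=(1-\gamma/n)^{nk}.\tag{1}$$

To isolate the effect of degeneracy, we use an idealized population. We say that $N$ paths *branch after time $s$* if they share a segment $X_{0:s}$ drawn from its marginal under $\Pi$, and are completed independently according to $\Pi(\cdot\mid X_{0:s})$. For $s=T$, they are $N$ copies of one exact draw. The actual Filter-Smoother is treated in Corollary 2.

Let $E_s$ denote conditional expectation given $x_{0:s}$ under $\Pi$. Move the paths independently with a $\Pi$-invariant kernel $K$, and average a function $h\in L^2_0$ over the outputs. Each output has law $\Pi$. Given $X_{0:s}$, the values of $h$ are independent with mean $E_sKh$. The mean squared error is thus
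$$e_s(K,h)=\frac1N\|h\|^2+\Big(1-\frac1N\Big)\|E_sKh\|^2.\tag{2}$$
The first term is the error of independent sampling, and the second is the cost of the common ancestry.

## 3. Properties of the scans

### 3.1. An arithmetic–geometric mean inequality

A deterministic pass is a product of the $P_t$, while a random pass is a power of their average. The following result compares the two.

**Theorem 1.** *Let $A_1,\dots,A_n$ be bounded positive operators on a Hilbert space. Suppose that there is a forest on $\{1,\dots,n\}$ such that $A_u$ and $A_v$ commute whenever $u$ and $v$ are not adjacent. Then the spectral radius of $A_{\sigma(1)}\cdots A_{\sigma(n)}$ is the same for all permutations $\sigma$, and*
$$r(A_{\sigma(1)}\cdots A_{\sigma(n)})\le\Big\|\frac{A_1+\dots+A_n}{n}\Big\|^n .\tag{3}$$

*Proof.* See Appendix B. □

Independence of the order is a familiar phenomenon. It appears in the theory of consistently ordered matrices (Young, 1954) and for one-dimensional circuits (Bensa and Žnidarič, 2021). The new assertion is (3).

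### 3.2. Deterministic versus random scan

**Theorem 2.** *Assume (A1). Then $\beta=r(Q_\sigma)$ does not depend on $\sigma$, and*
$$(1-\gamma)^2\le\beta\le(1-\gamma/n)^n=r(R).\tag{4}$$
*For every $T\ge1$ and every value of $\gamma$ in $(0,1)$, both bounds are sharp among the updates of Proposition 1. The lower bound is attained, and the upper bound is attained as a limit of pairs $(\gamma,\beta)$.*

*Proof.* The inequalities are proved in Appendix C, and their sharpness in Sections 4.1 and 4.2. □

We now translate (4) into numbers of passes. For a kernel $K$, let $k_N(K)$ be the least $k$ such that
$$e_T(K^k,h)\le2\|h\|^2/N\qquad\text{for all }h\in L^2_0 .$$
This many passes bring a fully degenerate population to within a factor two of independent sampling.

**Corollary 1.** *Assume (A1) and $0<\gamma<1$, and let $\sigma$ be any order.*

*(i) For a fixed model and horizon, $k_N(Q_\sigma)\sim\ln N/\{2\ln(1/\beta)\}$ as $N\to\infty$, and*
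$$1\le\lim_{N\to\infty}\frac{k_N(R)}{k_N(Q_\sigma)}\le\frac2\gamma\ln\frac1{1-\gamma}.$$

*(ii) For every horizon and every $N\ge3$,*
$$k_N(Q_{\rm oe})\le1+\min\{k_N(R),\,k_N(Q_\sigma)\}.$$

*Proof.* See Appendix C. □

The count in (i) has the form found by Dubarry and Douc, with the $L^2$ rate in place of their $V$-geometric rate. The upper bound on the gain is $2+O(\gamma)$ as $\gamma\to0$. Part (ii) is non-asymptotic and uniform in $T$. By this criterion, neither the backward scan nor the random scan can save more than one pass over the odd–even scan, which has no preferred direction.

Allowing forests, and not only paths, gives a comparison for smoothed additive functionals as well. Let $(\xi[k])$ be the stationary chain with kernel $Q_\sigma$. Let $(\zeta_u)_{u\ge0}$ be the stationary random scan in continuous time, in which each site is updated at rate one.

**Proposition 2.** *Assume (A1), and let $h(x)=\sum_t h_t(x_t)$ with bounded real $h_t$. Then*
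$$\limsup_{k\to\infty}\frac1k\ln\mathbb E\exp\sum_{i=1}^k h(\xi[i])\ \le\ \lim_{k\to\infty}\frac1k\ln\mathbb E\exp\int_0^k h(\zeta_u)\,du .$$

*Proof.* See Appendix D. □

For time averages of such functionals, every Chernoff exponent valid for the continuous-time random scan is therefore valid for every deterministic scan.

### 3.3. Propagation of diversity

Suppose that $h$ depends only on $x_{0:t}$. We compare a fully degenerate population with one that is perfectly diverse from time $t+j$ onwards. For integers $j,k\ge1$, define
$$\varepsilon(j,k)=\frac{(j+2k)^{j+2k}}{2^{j+2k}(j+k)^{j+k}k^k}.$$

**Theorem 3.** *Assume (A1). Let $h\in L^2_0$ depend only on $x_{0:t}$, and let $j,k\ge1$ with $t+j\le T$. Then the backward pass satisfies*
$$\|(I-E_{t+j-1})Q^kh\|\le\varepsilon(j,k)\|h\|\le\exp\Big\{-\frac{j^2}{2(j+2k)}\Big\}\|h\|.\tag{5}$$
*Consequently, for every $N$,*
$$0\le e_T(Q^k,h)-e_{t+j-1}(Q^k,h)\le\exp\Big\{-\frac{j^2}{j+2k}\Big\}\|h\|^2 .\tag{6}$$

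*Proof.* See Appendix E. □

Diversity at a distance $j\gg\sqrt k$ thus removes only a negligible fraction of $\mathrm{Var}_\Pi(h)$ from the error, whatever the model and the proposals. Section 4.3 shows that $\varepsilon(j,k)$ is optimal up to a polynomial factor.

There is a corresponding statement for the actual algorithm. Take the bootstrap Filter-Smoother with multinomial resampling at each step, and assume that each $g(\cdot,y_s)$ is positive and bounded. For bounded $f$, its estimate of $\Pi f$ is asymptotically normal at rate $\sqrt N$, with variance
$$\mathcal V(f)=\sum_{s=0}^T\Pi\big[w_s\,(E_sf-\Pi f)^2\big],\qquad w_s(x_s)=\frac{p(y_{s:T}\mid x_s)}{p(y_{s:T}\mid y_{0:s-1})}\tag{7}$$
(Chopin, 2004, Theorem 1; Del Moral, 2004, Chapter 9). A final multinomial resampling followed by a fixed number $k$ of passes is one more selection and mutation step. The same theorem therefore gives the improved estimator the asymptotic variance $\mathrm{Var}_\Pi(h)+\mathcal V(Q^kh)$.

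**Corollary 2.** *In this setting, assume (A1) and $w_s\ge\underline w>0$ for all $s$. Let $h$ be bounded and depend only on $x_{0:t}$, where $d=T-t\ge1$. Then, for every $k\ge1$,*
$$\mathcal V(Q^kh)\ge\frac{\underline w\,d}{2}\Big[\mathrm{Var}_\Pi(Q^kh)-e^{-d^2/(2d+8k)}\,\mathrm{Var}_\Pi(h)\Big].$$

*Proof.* Centre $h$ and take $j=\lceil d/2\rceil$. At least $d/2$ terms of (7) have $s\ge t+j-1$. Each of them is at least
$$\underline w\,\|E_{t+j-1}Q^kh\|^2=\underline w\big(\|Q^kh\|^2-\|(I-E_{t+j-1})Q^kh\|^2\big).$$
Apply (5), noting that $j^2/(j+2k)\ge d^2/(2d+8k)$. □

The constant $\underline w$ can be chosen independently of $T$ when $m$ and $g$ are bounded above and away from zero. In that case, take $\mathrm{Var}_\Pi(h)=1$ and let $d\to\infty$. If $o(d^2)$ passes reduce the excess variance to $o(d)$, then $\mathrm{Var}_\Pi(Q^kh)\to0$. The same passes would then also have decorrelated the values of $h$ on $N$ copies of a single path.

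## 4. Examples

### 4.1. Linear Gaussian model

Take the model used by Dubarry and Douc,
$$X_{t+1}=\phi X_t+\sigma_uU_t,\qquad Y_t=X_t+\sigma_vV_t,$$
with a stationary initial state and Gibbs updates. The lower bound in (4) is then an equality, in agreement with Roberts and Sahu (1997). We include the short verification.

Centre and rescale the coordinates so that the posterior precision is $I-B$, with $B$ tridiagonal and zero on the diagonal. The spectrum of $B$ is symmetric about zero. Let $\mu<1$ be its largest eigenvalue.

Here $G$ and $G'$ are conditional expectations, so $\sqrt\beta=\|GG'\|$ is the maximal correlation between the odd and the even coordinates. For jointly Gaussian vectors, this is the largest canonical correlation (Kolmogorov and Rozanov, 1960). The two regression matrices are the off-diagonal blocks of $B$, and hence $\sqrt\beta=\mu$.

Now take $f(x)=c^\top x$ with $Bc=\mu c$. All the conditional variances equal one, so
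$$\langle f,Hf\rangle=|c|^2,\qquad\|f\|^2=|c|^2/(1-\mu).$$
Thus $\gamma\le1-\sqrt\beta$, and (4) gives $\beta=(1-\gamma)^2$.

Finally, $\mu$ is continuous in the parameters and vanishes at $\phi=0$. It tends to one as $\phi\to1$ and $\sigma_v\to\infty$, because the precision tends to a multiple of the singular path Laplacian. Every $\gamma\in(0,1)$ therefore occurs.

### 4.2. A binary model

Fix $\gamma_0\in(0,1)$ and put $a=1-\gamma_0/n$. Let the states be independent Bernoulli variables with parameter $\delta<a$, and let the observations be uninformative. At site $t$, propose from Bernoulli$(a)$ if all the neighbours of $t$ equal $1$. Otherwise propose from Bernoulli$(\delta)$.

In the first case, the transition probabilities from $1$ to $0$ and from $0$ to $1$ are $1-a$ and $\delta(1-a)/(1-\delta)$. In the second case they are $1-\delta$ and $\delta$.

In the orthonormal basis $\mathbf 1_{\{x\}}/\sqrt{\Pi(x)}$, the entries of $P_t$ are $\sqrt{P_t(x,x')P_t(x',x)}$. As $\delta\to0$, this matrix tends to the diagonal matrix with entries
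$$p_t(x)=\begin{cases}1,&x_t=0,\\ a,&x_t=1\text{ and all its neighbours equal }1,\\ 0,&\text{otherwise.}\end{cases}$$
The projection on constants tends to the projection on the all-zero path.

Every non-constant path has a $1$ next to a $0$. For such a path, $\prod_tp_t(x)=0$ and $\sum_t\{1-p_t(x)\}\ge1$. For the all-one path, these two quantities are $a^n$ and $\gamma_0$. By continuity of the eigenvalues of finite matrices,
$$\gamma\to\gamma_0,\qquad\beta\to(1-\gamma_0/n)^n .$$
The upper bound in (4) is therefore sharp.

Positivity cannot be dropped. Take $\Pi$ uniform on $\{0,1\}^n$, and let $P_t$ flip $x_t$ with probability $3/4$. Then $\beta=1/2$. One random update has eigenvalues $1-3i/(2n)$, $1\le i\le n$, on $L^2_0$. Hence $r(R)\le\max(2^{-n},e^{-3/2})<\beta$.

### 4.3. Gaussian random walk

Let $X_s=U_0+\dots+U_s$ with independent standard Gaussian increments. Take uninformative observations and Gibbs updates. On a linear function $\sum_s c_sU_s$, the operator $P_u$ with $u<T$ replaces $c_u$ and $c_{u+1}$ by their average. The operator $P_T$ sets $c_T$ to zero. Therefore
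$$QU_s=\sum_{i=0}^{T-s}2^{-(i+1)}U_{s-1+i},\qquad1\le s\le T .$$
Away from the boundaries, each pass shifts the index by a geometric variable minus one.

Take $h=U_t$, with $t\ge k$ and $T\ge t+j+k$. The boundaries then do not affect the coefficient of $U_{t+j}$ in $Q^kh$, which is a negative binomial probability. With $L=j+2k$,
$$\|(I-E_{t+j-1})Q^kh\|\ge\binom{L-1}{k-1}2^{-L}=\frac kL\binom Lk2^{-L}\ge\frac{\varepsilon(j,k)}{(L+1)^2}.$$
The last step uses the fact that the binomial law with parameters $L$ and $k/L$ gives mass at least $1/(L+1)$ to its mode $k$. Since $\|h\|=1$, the first bound in (5) is attained up to the factor $(L+1)^2$.

Positivity is again essential. For $u<T$, replace $P_u$ by the reflection $x_u\mapsto x_{u-1}+x_{u+1}-x_u$, with $x_{-1}=0$, and take $P_T=I$. These updates are local and reversible, and $P_u$ exchanges $U_u$ with $U_{u+1}$. Hence $QU_0=U_T$. A single backward pass now carries the last increment all the way to time zero.

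## 5. Conclusion

For the updates of Dubarry and Douc, choosing a deterministic scan is justified in every hidden Markov model, since its $L^2$ rate is never worse than that of the uniform random scan. The gain is limited, however, and their linear Gaussian example already achieves the largest gain possible for its value of $\gamma$. The backward direction has no effect on this rate, and it spreads diversity at most diffusively.

The upper bound in (4) uses only positivity and commutation. It therefore also applies to tree-structured graphical models. It applies as well to positive block updates for which only consecutive blocks fail to commute, the type of blocking studied by Singh et al. (2017).

Our bounds are in $L^2(\Pi)$, and they do not compare the scans started from very atypical paths. For the backward order, the comparison with the random scan is asymptotic in the number of passes. We have proved the horizon-free version, Corollary 1(ii), only for the odd–even order. We also leave open the best upper bound in (4) when all the updates are exact Gibbs updates.

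## Appendix

### A. Proof of Proposition 1

Locality and reversibility hold by construction. For positivity, fix every coordinate except $x_t$. Let $\pi$ be the conditional density of $x_t$, and set $\omega=r_t/\pi$ on $\{\pi>0\}$. Rejections contribute a nonnegative term to the quadratic form of $P_t$. Accepted moves contribute
$$\iint f(v)f(x)\min\{\omega(v),\omega(x)\}\,\pi(v)\pi(x)\,dv\,dx=\int_0^\infty\Big(\int_{\{\omega>u\}}f(x)\pi(x)\,dx\Big)^2du\ge0 .$$
Integrating over the other coordinates gives $\langle f,P_tf\rangle\ge0$. □

### B. Proof of Theorem 1

We use two standard facts about bounded operators. The first is $r(XY)=r(YX)$. The second is the Löwner–Heinz inequality: if $0\le X\le Y$ and $0<\alpha\le1$, then $X^\alpha\le Y^\alpha$ (see Pedersen, 1972).

Adding edges only weakens the hypothesis, so we may assume that the forest is a rooted tree. By homogeneity, it suffices to show that $\sum_vA_v\le nI$ implies that the spectral radius is at most one.

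*Removing a leaf.* Let $c$ be a childless vertex with parent $v$. Then $A_c$ commutes with every factor except possibly $A_v$, so it can be moved to one end of the product. The product becomes $A_cXA_vY$ or $XA_vYA_c$, where $X$ and $Y$ commute with $A_c$. In both cases its spectral radius is
$$r\big(A_c^{1/2}XA_vYA_c^{1/2}\big)=r\big(X\,A_c^{1/2}A_vA_c^{1/2}\,Y\big).$$
We may therefore delete $c$ and replace $A_v$ by the positive operator $A_c^{1/2}A_vA_c^{1/2}$. The new family satisfies the commutation hypothesis on the smaller tree. The replacement does not depend on $\sigma$. Repeating it until only the root remains shows that the spectral radius does not depend on $\sigma$ either.

*An invariant.* We perform these removals while maintaining positive integer weights $w_u$ with sum $n$. A vertex that still has children has weight one, and the current operators satisfy
$$\sum_u w_uA_u^{1/w_u}\le nI.\tag{8}$$
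Initially all the weights equal one.

Choose a vertex $v$ whose set $\mathcal C$ of children is nonempty and consists of childless vertices. Put
$$C=\prod_{c\in\mathcal C}A_c,\qquad S=\sum_{c\in\mathcal C}w_cA_c^{1/w_c},\qquad M=nI-\sum_{u\notin\mathcal C\cup\{v\}}w_uA_u^{1/w_u},\qquad w=1+\sum_{c\in\mathcal C}w_c .$$
Each $c\in\mathcal C$ is adjacent only to $v$. Hence the operators $A_c$, $c\in\mathcal C$, commute with each other and with $M$. Removing all of them replaces $A_v$ by $B=C^{1/2}A_vC^{1/2}$.

Since $w_v=1$, inequality (8) says that $0\le A_v\le M-S$. It follows that
$$B\le C^{1/2}(M-S)C^{1/2}=(M-S)\prod_{c\in\mathcal C}\big(A_c^{1/w_c}\big)^{w_c}.$$
The right side is a product of $w$ commuting positive operators whose sum is $M$. The scalar arithmetic–geometric mean inequality, applied in their joint functional calculus, gives $B\le(M/w)^w$. By Löwner–Heinz,
$$wB^{1/w}\le M .$$
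This is (8) for the smaller tree, in which $v$ is childless and has weight $w$.

*End of the proof.* When only the root remains, it carries a positive operator $B$ of weight $n$. By (8), $nB^{1/n}\le nI$. The spectral radius of the original product is therefore $\|B\|\le1$. □

### C. Proofs of Theorem 2 and Corollary 1

Each $P_t$ preserves $L^2_0$. Apply Theorem 1 to their restrictions, with the path $0,1,\dots,T$ as the forest. This shows that $\beta$ does not depend on the order, and that
$$\beta\le\|I-H/n\|^n=(1-\gamma/n)^n .$$

For the lower bound, note that $G$ and $G'$ are positive contractions, and that
$$\beta=r(GG')=\|G^{1/2}G'G^{1/2}\|=\|G'^{1/2}G^{1/2}\|^2.\tag{9}$$
For $f,f'\in L^2_0$, it follows that
$$\|G^{1/2}f+G'^{1/2}f'\|^2\le\|f\|^2+\|f'\|^2+2\sqrt\beta\,\|f\|\|f'\|\le(1+\sqrt\beta)(\|f\|^2+\|f'\|^2).$$
The map $J(f,f')=G^{1/2}f+G'^{1/2}f'$ satisfies $JJ^*=G+G'$. Hence $\|G+G'\|\le1+\sqrt\beta$.

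Next, $1-\prod_ip_i\le\sum_i(1-p_i)$ for numbers $p_i\in[0,1]$. Apply this to the commuting updates of each parity. We obtain $H\ge2I-G-G'$, and so $\gamma\ge1-\sqrt\beta$. Since $\gamma\le1$, this proves (4).

We turn to the corollary. By (2), $k_N(K)$ is the least $k$ with $\|K^k\|^2\le1/(N-1)$. By (4), $0<\beta<1$, and the spectral radius formula gives $\ln\|Q_\sigma^k\|\sim k\ln\beta$. This proves the equivalent in (i). By (1), the limiting ratio is
$$\frac{\ln(1/\beta)}{-n\ln(1-\gamma/n)} .$$
The two bounds follow from (4) and from $-n\ln(1-\gamma/n)\ge\gamma$.

For (ii), write $Q_{\rm oe}^{k+1}=G^{1/2}(G^{1/2}G'G^{1/2})^kG^{1/2}G'$. Then (9), (4) and (1) give
$$\|Q_{\rm oe}^{k+1}\|\le\beta^k\le\min\{\|Q_\sigma^k\|,\|R^k\|\}.\qquad\square$$

### D. Proof of Proposition 2

In this proof, operators act on all of $L^2(\Pi)$, and bounded functions act by multiplication. The expectation on the left is $\langle1,(Q_\sigma e^h)^k1\rangle$. Its exponential growth rate is at most $\ln r(Q_\sigma e^h)$.

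Let $\Lambda$ be the top of the spectrum of $h-H$. Fix an integer $\ell$, and factor each $e^{h_t}$ into $\ell$ copies of $e^{h_t/\ell}$. Each copy commutes with all multiplication operators, and with every $P_s$ for $s\ne t$. Attaching these copies as leaves to vertex $t$ gives a tree with $n_\ell=n(1+\ell)$ vertices. In operator norm,
$$\sum_t\big(P_t+\ell e^{h_t/\ell}\big)=n_\ell I+(h-H)+O(1/\ell).$$
Theorem 1 yields
$$r(Q_\sigma e^h)\le\Big(1+\frac{\Lambda+O(1/\ell)}{n_\ell}\Big)^{n_\ell},$$
and the right side tends to $e^\Lambda$ as $\ell\to\infty$.

By the Feynman–Kac formula, the continuous-time expectation is $\langle1,e^{k(h-H)}1\rangle$, which is at most $e^{k\Lambda}$. This semigroup preserves nonnegative functions. For bounded $f$, we therefore have
$$\langle f,e^{k(h-H)}f\rangle\le\|f\|_\infty^2\langle1,e^{k(h-H)}1\rangle .$$
Bounded functions are dense, so for every $\eta>0$ one of them has spectral mass above $\Lambda-\eta$. The continuous-time growth rate is thus exactly $\Lambda$. □

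### E. Proof of Theorem 3

*A martingale decomposition.* Work in $L^2_0$, and set $E_{-1}=0$ and $E_{T+1}=E_T=I$. The operators $D_s=E_s-E_{s-1}$ are mutually orthogonal projections with sum $I$, and $D_{T+1}=0$.

If $u<s$, then $P_u$ maps functions of $x_{0:s}$ to functions of $x_{0:s}$. If $u>s$, it fixes them. Being self-adjoint, $P_u$ therefore commutes with $E_s$ for every $s\ne u$. In particular,
$$\|D_sP_uf\|\le\|D_sf\|\qquad\text{for }s\notin\{u,u+1\}.\tag{10}$$
It also commutes with $D_u+D_{u+1}$. Put
$$a=\|D_uf\|,\quad b=\|D_{u+1}f\|,\quad a'=\|D_uP_uf\|,\quad b'=\|D_{u+1}P_uf\|.$$
Positivity gives $P_u^2\le P_u$. Applying this to $(D_u+D_{u+1})f$, we find
$$a'^2+b'^2\le aa'+bb'.\tag{11}$$

*One update.* Fix $z\in[1,2)$ and put $c=z(2-z)\in(0,1]$, so that $c+z^2=2z$. We claim that
$$c^2a'^2+cz^2b'^2\le ca^2+z^2b^2.\tag{12}$$
We may assume that $\Delta=a'^2/c+b'^2/z^2$ is positive. By (11) and the Cauchy–Schwarz inequality,
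$$(a'^2+b'^2)^2\le(ca^2+z^2b^2)\,\Delta .$$
On the other hand, the inequality $xy\le(x+y)^2/4$ gives
$$(c^2a'^2+cz^2b'^2)\,\Delta=\frac{(ca'^2+z^2b'^2)(z^2a'^2+cb'^2)}{z^2}\le\frac{(c+z^2)^2}{4z^2}(a'^2+b'^2)^2=(a'^2+b'^2)^2 .$$
These two displays prove (12).

*One pass.* Let $f_0=f$ and $f_{u+1}=P_uf_u$, so that $f_{T+1}=Qf$. For $0\le u\le T+1$, define
$$\mathcal N_u=c^2\sum_{s<u}z^{2s}\|D_sf_u\|^2+c\,z^{2u}\|D_uf_u\|^2+\sum_{s>u}z^{2s}\|D_sf_u\|^2 .$$
Use (12), multiplied by $z^{2u}$, for the indices $u$ and $u+1$, and use (10) for the others. This gives $\mathcal N_{u+1}\le\mathcal N_u$. With $W=\sum_sz^sD_s$, we conclude that
$$c^2\|WQf\|^2=\mathcal N_{T+1}\le\mathcal N_0\le\|Wf\|^2 .$$

*Iteration.* Since $h$ depends only on $x_{0:t}$, we have $\|Wh\|\le z^t\|h\|$. Hence
$$\|(I-E_{t+j-1})Q^kh\|\le z^{-(t+j)}\|WQ^kh\|\le z^{-(j+k)}(2-z)^{-k}\|h\|.$$
Choose $z=2p$ with $p=(j+k)/(j+2k)$. The coefficient on the right is then $\varepsilon(j,k)$. By Pinsker's inequality,
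$$-\ln\varepsilon(j,k)=(j+2k)\{p\ln(2p)+(1-p)\ln(2-2p)\}\ge2(j+2k)\big(p-\tfrac12\big)^2=\frac{j^2}{2(j+2k)} .$$
This proves (5). Finally, by (2), the difference in (6) equals $(1-1/N)\|(I-E_{t+j-1})Q^kh\|^2$. □
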